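# Trajectory-Level Variance Reduction from Square-Root Many Action-Level Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Changing the sampling policy can reduce the variance of a policy gradient estimator by an exponential factor. The optimal change may alter every action of a rollout, whereas action-level behavior policy optimization alters one. We determine how many alterations are needed. Let the decisions of an episode carry $n$ labels, such as token positions, states or agents, and let $e^{-L}$ be the optimal root second moment divided by the range of the gradient sample. We convert any behavior policy, in any environment, into one that departs from the actor at only $O(\sqrt{n(1+L)})$ labels and has nearly the same second moment. This holds for every horizon. For $H$ token positions we find the whole tradeoff: when $1\ll L\ll H$, a budget of $\kappa\sqrt{HL/2}$ edits leaves a worst-case excess factor of $\exp((1-\kappa)_+^2L+o(L))$. If positions must be chosen before the actor's token is seen, $k$ interventions recover exactly a $k/H$ share of the logarithmic gain in the worst case, but a floor on token probabilities restores the square root. The same coupling forces any $n$-party full-information coin-flipping protocol to one of its outcomes, with probability $1-\varepsilon$, using $10\sqrt{n\log(3/\varepsilon)}$ adaptive corruptions. This gives the bound conjectured by Ben-Or and Linial with no polylogarithmic loss and with optimal dependence on $\varepsilon$.

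## 1 Introduction

Policy gradient (PG) estimators [Williams, 1992] are noisy when a few rare trajectories carry most of the gradient. A language model that solves a problem with probability $p$, for example, spends about $1/p$ rollouts on each useful one. Sampling from a different behavior policy and correcting by importance weights can remove this factor.

Two versions of this idea lie at opposite extremes. Papini et al. [2024] optimize the law of the whole trajectory, so every action may be off-policy. Huang et al. [2026] propose action-level behavior policy optimization (AL-BPO), which keeps the rollout on-policy and changes the distribution of a single action. Their post-training algorithm changes one token in a response of up to several thousand.

We ask what lies between the two. *How many action-level interventions are needed to obtain the variance of the best trajectory-level behavior policy?*

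A classical coupling suggests a square root. Marton [1986] samples from a law $\mu$ by editing, on average, at most $\sqrt{H\,\mathrm{KL}(\mu\|\pi)/2}$ of $H$ symbols drafted from $\pi$. This does not settle the question. Under a hard budget, the variance depends on how much probability every important trajectory retains, including those that exhaust the budget. The coupling also gives no tradeoff below its threshold. Finally, it charges each time step separately, even when the same state or agent acts many times.

**Contributions** All our variance upper bounds come from explicit online samplers and allow arbitrary stochastic transitions.

**(1) Every behavior policy can be made sparse.** A coupling built on running minima of likelihood ratios departs from the actor at $O(\sqrt{n(1+L)})$ of $n$ labels and nearly preserves the second moment (Theorem 3). A label may occur any number of times.

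**(2) The sharp tradeoff for tokens.** Randomizing the weight of the coverage mixture gives a sampler with the optimal worst-case exponent at every budget (Theorem 4 and Corollary 5).

**(3) The value of seeing the draft.** AL-BPO chooses its position before the actor's token is drawn. We find the exact worst-case gain of $k$ such interventions (Proposition 6), and show that square-root many suffice when action probabilities are bounded below (Theorem 7).

**(4) A tight bound for collective coin flipping.** Ben-Or and Linial [1985] conjectured that no protocol tolerates more adaptive corruptions than the order $\sqrt n$ tolerated by majority. Haitner and Karidi-Heller [2020] proved that $\widetilde O(\sqrt n)$ corruptions suffice to force an outcome with error $o(1)$. We obtain the optimal order $\sqrt{n\log(1/\varepsilon)}$ for error $\varepsilon$ (Theorem 8).

Section 2 sets up the model and Section 3 gives the coupling. Sections 4 and 5 treat the two kinds of intervention. Section 6 covers coin flipping, and Section 7 lists limitations. Related work is in Appendix A and proofs are in Appendix B.

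## 2 Model Setup

An episode is a trajectory $\tau=(s_1,a_1,\dots,s_H,a_H,s_{H+1})$ in standard Borel spaces. Transitions and policies may depend on the whole history $h_t=(s_1,a_1,\dots,s_t)$. The actor is $\pi$, and $\mathbb P^\pi$ and $\mathbb E^\pi$ refer to its trajectory law. We want to estimate $\mathbb E^\pi g(\tau)$ for a vector-valued function $g$. The main example is REINFORCE,
$$g(\tau)=R(\tau)\sum_{t}\nabla_\theta\log\pi_\theta(a_t\mid h_t),\qquad \mathbb E^{\pi_\theta} g=\nabla J(\theta).$$

A behavior policy $\mu$ is given by its densities $\psi(\cdot\mid h)$ with respect to $\pi(\cdot\mid h)$. Its likelihood ratio, and the second moment of the estimator $g/\Lambda$, are
$$\Lambda(\tau)=\prod_{t=1}^H\psi(a_t\mid h_t),\qquad M(\mu)=\mathbb E^\pi\big[\|g\|^2/\Lambda\big],$$
with $0/0=0$. Assuming densities loses nothing, since moving any singular mass onto $\pi$ only increases $\Lambda$. The variance is $M(\mu)-\|\mathbb E^\pi g\|^2$. We write $M^\star=\inf_\mu M(\mu)$ and assume $M^\star>0$.

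**Labels** Each history $h$ has a label $\iota(h)\in\{1,\dots,n\}$, which is the unit in which interventions are counted. With *time labels*, $\iota(h_t)=t$ and $n=H$. We may instead use the current state of a finite MDP, or the agent whose turn it is. In these cases $H$ can be much larger than $n$.

**Observation model** An *editor* is a randomized online procedure that runs one episode, without rewinding, using the following primitives.

- **(O1) Draft.** At each step the actor draws a fresh draft $\hat a_t\sim\pi(\cdot\mid h_t)$.
- **(O2) Behavior oracle.** The editor can evaluate $\psi(\cdot\mid h_t)$ and sample from densities formed from it.
- **(O3) Sighted takeover.** After seeing $\hat a_t$, the editor may take over the label $\iota(h_t)$. At a label it has taken over, now or earlier, it executes any action it likes. At every other label the draft is executed.
- **(O3′) Blind takeover.** This is (O3), except that the takeover decision is made before $\hat a_t$ is seen.

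A *$k$-editor* takes over at most $k$ labels in every episode. With time labels it changes at most $k$ tokens. The post-training sampler of Huang et al. [2026] is a blind $1$-editor.

An editor $\nu$ induces a behavior policy, namely the conditional law of $a_t$ given $h_t$. We write $Z_\nu$ for its likelihood ratio, so that $M(\nu)=\mathbb E^\pi[\|g\|^2/Z_\nu]$. Let $M_k$ and $M_k^{\rm blind}$ be the infima of $M(\nu)$ over sighted and blind $k$-editors. Then
$$M^\star\le M_k\le M_k^{\rm blind}\le M(\pi).$$

**Assumptions** We use **(A1) Bounded range:** $\|g\|\le B$. The *logarithmic range* of the problem is
$$L^\star=\log\big(B/\sqrt{M^\star}\big)\ge0 .$$
Only Theorem 7 uses **(A2) Probability floor:** each $\pi(\cdot\mid h)$ has finite support and gives mass at least $\alpha$ to every action in it.

## 3 Sparse Sampling via a Running-Minimum Coupling

**Floors** The likelihood ratio factors as $\Lambda=\prod_i\Lambda_i$, where $\Lambda_i$ collects the steps with label $i$. We split each factor as $\Lambda_i=b_i+(\Lambda_i-b_i)$. The *floor* $b_i$ is the weight of the runs in which label $i$ has not been taken over. It can only decrease, and we lower it only as far as needed to keep it below $\Lambda_i$. Let $\psi_{\min}(h)$ be the essential infimum of $\psi(\cdot\mid h)$.

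**Algorithm 1** Running-minimum editor

**Require:** actor $\pi$; target $\mu$; budget $k$; mode (sighted or blind).

Set $C=\varnothing$ and $\Lambda_i=b_i=1$ for all $i$. For $t=1,\dots,H$, let $i=\iota(h_t)$ and do the following.

1. **Phase 1 (New floor).** Set
$$b'(a)=\begin{cases}\min\{b_i,\ \Lambda_i\psi(a\mid h_t)\}&\text{sighted},\\ \min\{b_i,\ \Lambda_i\psi_{\min}(h_t)\}&\text{blind}.\end{cases}$$
2. **Phase 2 (Takeover).** If $i\notin C$, add $i$ to $C$ with probability $1-b'(\hat a_t)/b_i$. If this would make $|C|>k$, declare *overflow* instead, and execute the current and all later drafts.
3. **Phase 3 (Action and update).** If $i\notin C$, execute $a_t=\hat a_t$. Otherwise draw $a_t$ with $\pi(\cdot\mid h_t)$-density proportional to $\Lambda_i\psi(\cdot\mid h_t)-b'(\cdot)$. Set $\Lambda_i\leftarrow\Lambda_i\psi(a_t\mid h_t)$ and $b_i\leftarrow b'(a_t)$.

In blind mode $b'$ is constant, so Phase 2 does not use the draft. In both modes the final values of $\Lambda_i$ and $b_i$ are functions of $\tau$.

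**Lemma 1 (Law of the editor).** *With $k=\infty$, the pair $(\tau,C)$ has density*
$$\prod_{i\in C}(\Lambda_i-b_i)\prod_{i\notin C}b_i \tag{1}$$
*with respect to $\mathbb P^\pi$ times counting measure. Hence $\tau\sim\mathbb P^\mu$. Given $\tau$, the labels belong to $C$ independently, with probabilities $1-b_i/\Lambda_i$.*

Let $\omega(\tau)$ be the conditional probability that $|C|>k$ in this unbudgeted run, with $\omega=0$ when $\Lambda=0$. With budget $k$, the trajectories produced without overflow have density $\Lambda(1-\omega)$. This is the sum of (1) over $|C|\le k$, and dynamic programming computes it in $O(nk)$ operations.

**Gradient estimator** Our editors mix runs of Algorithm 1 with the actor. Let $\underline Z>0$ be the resulting density of trajectories produced without overflow. Then $Z_\nu\ge\underline Z$, and
$$\hat g=g(\tau)\,\mathbf 1\{\text{no overflow}\}/\underline Z(\tau)$$
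is unbiased with second moment $\mathbb E^\pi[\|g\|^2/\underline Z]$. Theorems 3, 4 and 7 are proved with $\underline Z$ in place of $Z_\nu$, so they apply to this explicit estimator.

**Overflow** In sighted mode put $q=0$. In blind mode put $q=\sum_iq_i$, where $q_i$ is the largest value of $1-\psi_{\min}(h_t)$ over the steps with label $i$, or $0$ if there are none.

**Lemma 2 (Overflow bound).** *For every environment, labeling and target $\mu$, and every real $k>0$,*
$$\mathbb E^\pi\big[\sqrt\Lambda\;\omega\;\mathbf 1\{q\le k/4\}\big]\le \exp\big(-k^2/(20n)\big).$$

For example, if $\Lambda\le N$, the sighted editor overflows with probability $\mathbb E^\pi[\Lambda\omega]\le\sqrt N e^{-k^2/(20n)}$. Its trajectory law is then within this total variation distance of $\mathbb P^\mu$.

## 4 Variance under Sighted Interventions

**Theorem 3 (Sparsification).** *Assume (A1), and fix any behavior policy $\mu$ and $\eta\in(0,1/5]$. Let $\nu$ follow the actor with probability $\eta$, and otherwise run sighted Algorithm 1 with budget $k$. Then*
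$$M(\nu)\le\frac{M(\mu)}{(1-\eta)^2}+\frac{B^2}{\eta^{5/2}}\exp\Big(-\frac{k^2}{20n}\Big). \tag{2}$$
*In particular,*
$$k\ge\sqrt{n\big(40L^\star+70\log(1/\eta)\big)}\quad\Longrightarrow\quad M_k\le(1+4\eta)M^\star .$$

The horizon does not appear. In an MDP with $S$ states, a nearly optimal behavior policy needs to depart from the actor at only $O(\sqrt{S(1+L^\star)})$ states per episode. In a system of $n$ agents, all but $O(\sqrt{n(1+L^\star)})$ can stay on-policy throughout. The exceptional set is random and is chosen online.

Since the estimator is unbiased, the guarantee carries over to optimization. Stochastic gradient ascent on an $\widetilde L$-smooth objective, with initial gap $\Delta$ and second moments at most $M$, attains average expected squared gradient norm at most $\sqrt{2\widetilde L\Delta M/N}$ in $N$ suitably sized steps [cf. Ghadimi and Lan, 2013]. Sparsification changes this bound by a factor of at most $\sqrt{1+4\eta}$.

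**Smaller budgets** When the budget is too small to follow $\mu$, we follow a weakened version of it. Huang et al. [2026] mix the behavior with the actor to ensure coverage. We apply that mixture at every position and draw its weight at random.

**Algorithm 2** Random-mixture editor (time labels)

1. With probability $1/2$ set $\beta=0$. Otherwise draw $\beta$ uniformly from $[0,1]$.
2. Run sighted Algorithm 1 with budget $k$ and target $(1-\beta)\pi(\cdot\mid h)+\beta\mu(\cdot\mid h)$.

For an integer $k\ge0$ and $L\ge0$, define
$$\Gamma(L)=4000(1+L)^3\exp\Big(\big(\sqrt L-k\sqrt{2/H}\big)_+^2+L^{3/2}\sqrt{2/H}\Big).$$

**Theorem 4 (Guarantee at every budget).** *Let $\nu$ be Algorithm 2. For every $L\ge0$ and $\mathbb P^\pi$-almost every trajectory,*
$$Z_\nu(\tau)\ge\min\{\Lambda(\tau),e^L\}\,/\,\Gamma(L). \tag{3}$$
*Under (A1) it follows that $M(\nu)\le\Gamma(L)\big(M(\mu)+B^2e^{-2L}\big)$, and so $M_k\le2\Gamma(L^\star)M^\star$.*

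The editor uses only $\pi$, $\mu$ and $k$. Its exponent cannot be improved, even by an editor that knows the reward and the environment. Let $\mathcal E(H,k,L)$ be the supremum of $\log(M_k/M^\star)$ over all problems with horizon $H$, time labels and $L^\star\le L$.

**Corollary 5 (Sharp tradeoff).** *Suppose $L\to\infty$, $L/H\to0$ and $k/\sqrt{HL/2}\to\kappa\in[0,\infty)$. Then*
$$\frac{\mathcal E(H,k,L)}{L}\longrightarrow(1-\kappa)_+^2 .$$
*The lower bound holds for REINFORCE with binary tokens, deterministic transitions and a binary reward.*

In particular, the order $\sqrt{nL^\star}$ in Theorem 3 is necessary.

**What does this give for a binary verifier?** Fix a prompt with success probability $p$, and let $g$ be the REINFORCE sample for a reward $R\in\{0,1\}$. An exact critic supplies the behavior $\mu(a\mid h)\propto\pi(a\mid h)Q^\pi(h,a)$. Its ratios telescope to $\Lambda=R/p$, so $M(\mu)=pM(\pi)$. With $L=\log(1/p)$, inequality (3) gives $M(\nu)\le\Gamma(L)\,pM(\pi)$. In the regime of Corollary 5, and for $\kappa\le1$, this reads
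$$M(\nu)\le p^{\,2\kappa-\kappa^2-o(1)}M(\pi).$$
Half of the threshold budget thus buys three quarters of the logarithmic gain.

## 5 Variance with Blind Interventions

We now replace (O3) by (O3′). The natural extension of AL-BPO to $k$ interventions uses the behavior policy at $k$ random labels. Without further assumptions, no blind editor has a better worst-case guarantee.

**Proposition 6 (Exact blind tradeoff).** *For every problem and every integer $0\le k\le n$,*
$$M_k^{\rm blind}\le M(\pi)^{1-k/n}\,(M^\star)^{k/n}.$$
*For every $H$ and $p\in(0,1)$, there is a REINFORCE problem with time labels and $M^\star/M(\pi)=p$ in which equality holds for all $k$.*

In the extremal problem, every token has a small chance of being a fatal error. A blind editor must pay for a position in order to rule out an error there, while a sighted editor pays only when an error is drafted. A probability floor removes this obstruction.

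**Theorem 7 (Blind sparsification).** *Assume (A1) and (A2). The editor of Theorem 3, run in blind mode, satisfies*
$$M(\nu)\le\frac{M(\mu)}{(1-\eta)^2}+\frac{2B^2}{\eta^{5/2}}\exp\Big(-\frac{\alpha k^2}{128n}\Big).$$
*Hence $O\big(\sqrt{n(L^\star+\log(1/\eta))/\alpha}\big)$ blind takeovers give $M_k^{\rm blind}\le(1+4\eta)M^\star$.*

For an actor that discards tokens below a fixed probability, the intervention used by AL-BPO therefore reaches the trajectory-level optimum after square-root many well-placed repetitions.

## 6 Application to Collective Coin Flipping

In a full-information coin-flipping protocol, $n$ parties broadcast messages in turn, and the transcript determines a bit $\chi(\tau)$. The transcript also determines who speaks next. Parties may speak many times and send long messages. An adaptive adversary may corrupt a party before it speaks, and then controls its remaining messages.

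This is our model with deterministic transitions. Labels are parties, $\pi$ is the conditional law of the next honest message given the transcript, and the adversary is a blind editor. We assume that the tree of transcripts is finite.

**Theorem 8 (Optimal adaptive attack).** *For every $n$-party protocol and every $\varepsilon\in(0,1)$, there are a bit $v$ and an adaptive adversary that corrupts at most*
$$10\sqrt{n\log(3/\varepsilon)}$$
*parties and achieves $\mathbb P(\chi=v)\ge1-\varepsilon$.*

Equivalently, $k$ corruptions force one of the outcomes with error at most $3e^{-k^2/(100n)}$. This is optimal up to the constants. Under majority of $n$ fair bits, with $n$ odd, the attack fails whenever at least $(n+1)/2+k$ drafts oppose it. For $k\le n/4$, this has probability $e^{-O(1+k^2/n)}$.

## 7 Limitations and open questions

The editors sparsify a given behavior policy. They do not learn it, and they evaluate it at every step even though they rarely change an action. The lower bounds are worst-case statements about importance weighting of a fixed sample $g$, and do not restrict additional control variates. We have not optimized constants or run experiments, and the prefactor in Theorem 4 is too large to be informative for small $L$.

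We leave open the sharp analogue of Corollary 5 for repeated labels. The adversary of Theorem 8 uses backward induction on the protocol tree, and we do not show that it can be made efficient.

## A Related Work

**Behavior policy optimization** Hanna et al. [2024] optimize the behavior for policy evaluation, and Papini et al. [2024] do so for gradients. Neither limits the number of off-policy actions. Huang et al. [2026] solve the one-action problem in closed form. Our results concern the intermediate budgets and can be applied to a behavior learned by any method.

**Sparse interventions in post-training** Meng et al. [2026] study token-level switching between base and fine-tuned models. Chen et al. [2026] report their best results when a few percent of rollout tokens are off-policy. These works motivate an intervention budget. Our objective is the importance sampling variance attainable within it.

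**Sequential couplings and tampering** With time labels, sighted Algorithm 1 reduces to the stepwise maximal coupling of Marton [1986], also used in speculative decoding [Leviathan et al., 2023]. Marton's bound already identifies $\sqrt{HL/2}$ as a sufficient expected number of edits when $\Lambda\le e^L$. Etesami et al. [2020, 2021] increase the probability of an event by replacing few symbols online. Theorem 4 controls the probability of each trajectory, with the sharp worst-case exponent.

Three proof ideas have other precedents. Averaging over mixture weights follows Cover's [1991] universal portfolio. The potential in Lemma 2 is of Azéma–Yor [1979] type. The AM–GM step in Proposition 6 follows the analysis of random tampering by Mahloujifar et al. [2019].

**Collective coin flipping** Sighted takeovers correspond to the strongly adaptive corruptions of Goldwasser et al. [2015]. For ordinary adaptive corruptions, Lichtenstein et al. [1989] treat parties that send one fair bit, Kalai et al. [2018] treat one arbitrary message, and Haitner and Karidi-Heller [2020] treat general protocols. The last two state their bounds up to polylogarithmic factors. From them we take the idea of separating large jumps from small tilts, and from the last paper the idea of producing small tilts by random corruptions. To our knowledge, Lemma 2 and the joint dependence on $n$ and $\varepsilon$ in Theorem 8 are new.

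## B Proofs

### B.1 The coupling

*Proof of Lemma 1.* We show by induction that (1), with the current values of $\Lambda_i$ and $b_i$, is the density of $(h_t,C)$. This is true at $t=1$. Environment transitions use the same kernel under both laws and do not change the density.

Consider an action step with label $i$. The factors of the other labels are unchanged. Put $m=\int b'(a)\,\pi(\mathrm da\mid h_t)$.

The weight of leaving $i$ outside $C$ and executing $a$ is $b_i\cdot b'(a)/b_i=b'(a)$. The total weight with $i\in C$ after Phase 2 is
$$(\Lambda_i-b_i)+(b_i-m)=\int\big(\Lambda_i\psi(a\mid h_t)-b'(a)\big)\,\pi(\mathrm da\mid h_t).$$
This is the normalizing constant in Phase 3. So the weight of having $i\in C$ and executing $a$ is $\Lambda_i\psi(a\mid h_t)-b'(a)$. These two weights are the updated $b_i$ and $\Lambda_i-b_i$. Any branch with a zero denominator has weight zero.

Summing (1) over $C$ gives $\prod_i\Lambda_i=\Lambda$. Conditional independence follows from the product form. ∎

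*Proof of Lemma 2.* If $k\ge n$ then $\omega=0$, so assume $k<n$.

**Step 1 (a supermartingale).** Let $m_i$ be the running minimum of $\Lambda_i$, including its initial value $1$. Define
$$U_i=\frac{\Lambda_i+m_i}{2\sqrt{m_i}},$$
with $U_i=0$ once $\Lambda_i=0$. Suppose a step with label $i$ changes $\Lambda_i>0$ to $\Lambda_i'$. Then
$$U_i'\le\frac{\Lambda_i'+m_i}{2\sqrt{m_i}}.$$
This is an equality if $\Lambda_i'\ge m_i$. Otherwise $U_i'=\sqrt{\Lambda_i'}$, and it is the AM–GM inequality.

Under $\mathbb P^\pi$, the conditional mean of $\Lambda_i'$ is $\Lambda_i$. Only one label moves at each step, and the history determines which. Therefore $\prod_iU_i$ is a nonnegative supermartingale, and at the end of the episode $\mathbb E^\pi\prod_iU_i\le1$.

**Step 2 (a product bound).** On $\{\Lambda>0\}$, put $x_i=\Lambda_i/m_i\ge1$, $r_i=1-1/x_i$ and $\sigma_i=(\sqrt{x_i}-1/\sqrt{x_i})/2$. Then
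$$U_i=\sqrt{\Lambda_i}\sqrt{1+\sigma_i^2},\qquad r_i=2\sigma_i/\sqrt{x_i}\le2\sigma_i.$$
For $c>0$, Cauchy–Schwarz gives $1+cr_i\le\sqrt{1+4c^2}\sqrt{1+\sigma_i^2}$. Hence
$$\mathbb E^\pi\Big[\sqrt\Lambda\prod_i(1+cr_i)\Big]\le(1+4c^2)^{n/2}\le e^{2c^2n}. \tag{4}$$

**Step 3 (overflow).** In sighted mode $b_i=m_i$, and we set $q_i=0$. In blind mode every candidate floor $\Lambda_i\psi_{\min}(h_t)$ is at least $m_i(1-q_i)$, where $m_i$ is the final minimum. So in both modes $b_i\ge m_i(1-q_i)$, which gives $1-b_i/\Lambda_i\le r_i+q_i$.

By Lemma 1 and Markov's inequality for $(1+c)^{|C|}$,
$$\omega\le(1+c)^{-k}e^{cq}\prod_i(1+cr_i).$$
Take $c=k/(8n)\le1/8$. Then $\log(1+c)\ge15c/16$ and $2c^2n=ck/4$. With (4), the expectation in the lemma is at most
$$\exp\Big(-\frac{15ck}{16}+\frac{ck}{4}+\frac{ck}{4}\Big)=\exp\Big(-\frac{7k^2}{128n}\Big)\le\exp\Big(-\frac{k^2}{20n}\Big).\qquad∎$$

### B.2 Sparsification

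*Proof of Theorems 3 and 7.*

**Step 1 (reduction to overflow).** Let $\zeta=\mathbb E^\pi[\sqrt\Lambda\,\omega]$. The editor has
$$\underline Z=\eta+(1-\eta)\Lambda(1-\omega).$$
The event $D=\{\Lambda>\eta,\ \omega>\eta\}$ has $\mathbb P^\pi(D)\le\zeta\eta^{-3/2}$. Outside $D$, either $\Lambda\le\eta$ or $\omega\le\eta$, and in both cases $\underline Z\ge(1-\eta)^2\Lambda$. On $D$ we have $\underline Z\ge\eta$. Thus
$$M(\nu)\le(1-\eta)^{-2}M(\mu)+B^2\zeta\eta^{-5/2}.$$

**Step 2 (sighted mode).** Lemma 2 gives $\zeta\le e^{-k^2/(20n)}$, which proves (2). For the stated budget, the last term of (2) is at most $B^2e^{-2L^\star}\eta=\eta M^\star$. Take the infimum over $\mu$ and use $(1-\eta)^{-2}\le1+3\eta$.

**Step 3 (blind mode).** Define
$$d_t=1-\mathbb E_{a\sim\pi(\cdot\mid h_t)}\sqrt{\psi(a\mid h_t)}=\tfrac12\,\mathbb E_{a\sim\pi(\cdot\mid h_t)}\big(1-\sqrt{\psi(a\mid h_t)}\big)^2 .$$
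By (A2), $d_t\ge\frac\alpha2(1-\sqrt{\psi_{\min}(h_t)})^2\ge\frac\alpha8(1-\psi_{\min}(h_t))^2$. It follows that
$$\sum_td_t\ge\frac\alpha8\sum_iq_i^2\ge\frac{\alpha q^2}{8n}.$$
Since $(1-d)e^d\le1$, conditioning step by step gives $\mathbb E^\pi[\sqrt\Lambda\,e^{\sum_td_t}]\le1$. Therefore
$$\mathbb E^\pi\big[\sqrt\Lambda\,\mathbf 1\{q>k/4\}\big]\le e^{-\alpha k^2/(128n)}.$$
Adding Lemma 2 gives $\zeta\le2e^{-\alpha k^2/(128n)}$. The budget claim follows as in Step 2. ∎

### B.3 The sharp tradeoff

*Proof of Theorem 4.* It suffices to prove (3) when $\Lambda\ge e^L$. Indeed, if $\Lambda<1$ we use $\underline Z\ge1/2$. If $1\le\Lambda<e^L$, we apply the result with $\log\Lambda$ in place of $L$ and use that $\Gamma$ is increasing.

Fix a trajectory with $\Lambda\ge e^L$, and set
$$K=k\sqrt{2/H},\qquad m=\min\{K,\sqrt L\},\qquad \xi=L/\sqrt{2H},\qquad \varphi=2m\sqrt L-m^2-2\xi\sqrt L .$$
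Then $\varphi\le L$, and the claim is that $\underline Z\ge e^\varphi/(4000(1+L)^3)$. If $K\sqrt L\le1$, then $\varphi\le2$ and $\underline Z\ge1/2$ suffices. So assume $K\sqrt L>1$. In particular, $k\ge1$ and $\min\{1,K^2\}\ge1/(1+L)$.

**Step 1 (the largest affordable weight).** Write $u_t=\psi(a_t\mid h_t)-1>-1$. By Lemma 1, $\underline Z=\frac12+\frac12\int_0^1z(\beta)\,\mathrm d\beta$, where
$$z(\beta)=\prod_{t:\,u_t<0}(1+\beta u_t)\sum_{\substack{C\subseteq\{t:\,u_t>0\}\\|C|\le k}}\ \prod_{t\in C}\beta u_t . \tag{5}$$
The log-likelihood ratio of the mixture and the conditional mean of $|C|$ are
$$F(\beta)=\sum_t\log(1+\beta u_t),\qquad E(\beta)=\sum_{t:\,u_t>0}\frac{\beta u_t}{1+\beta u_t}.$$
The function $F$ is concave, with $F(0)=0$ and $F(1)\ge L$. The function $E$ is continuous and nondecreasing. Let $\beta_0\in(0,1]$ be the largest weight with $E(\beta_0)\le k$, and put $F_0=F(\beta_0)\ge0$.

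A sum of independent Bernoulli variables whose mean is at most the integer $k$ is at most $k$ with probability at least $1/2$ [Jogdeo and Samuels, 1968]. Hence
$$z(\beta)\ge\tfrac12e^{F(\beta)}\qquad(0\le\beta\le\beta_0). \tag{6}$$

**Step 2 (a scalar inequality).** For $u>-1$, $0<\beta<1$ and $y=\beta u/(1+\beta u)$, we claim that
$$\log(1+\beta u)-\beta\log(1+u)\ge\frac{(1-\beta)y^2}{2(\beta+|y|)}. \tag{7}$$
As a function of $y\in(-\beta/(1-\beta),1)$, the left side equals $-(1-\beta)\log(1-y)-\beta\log(1+(1-\beta)y/\beta)$. It vanishes at $0$ and has derivative
$$\frac{(1-\beta)y}{(1-y)(\beta+(1-\beta)y)}.$$
The denominator is positive and at most $\beta+|y|$. So the left side is at least $(1-\beta)\int_0^{|y|}s/(\beta+s)\,\mathrm ds$, which gives (7).

Suppose $\beta_0<1$, so that $E(\beta_0)=k$. Put $y_t=\beta_0u_t/(1+\beta_0u_t)$ and $T=\sum_t|y_t|$. Summing (7) and applying Cauchy–Schwarz gives
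$$F_0\ge\beta_0L+\frac{(1-\beta_0)T^2}{2(H\beta_0+T)}. \tag{8}$$
The right side increases with $T$. Moreover, $\sum_t(y_t)_+=k$ and $\sum_ty_t\le-\sum_t\log(1-y_t)=F_0$. Therefore
$$T\ge\max\{k,\ 2k-F_0\}. \tag{9}$$

**Step 3 (the exponent).** We show that $F_0\ge\varphi$. This is immediate if $F_0\ge L$, which includes the case $\beta_0=1$. It is also immediate if $m\le\xi$, since then $\varphi\le0$.

Otherwise put $w=m-\xi>0$ and $T_0=w\sqrt{2H}$. By (9), $T_0\le2k-L\le T$. Let $\beta_1=\beta_0+T_0/H$, and note that $T_0L/H=2w\xi$. Replacing $T$ by $T_0$ in (8),
$$\begin{aligned}
F_0&\ge\beta_0L+(1-\beta_0)\frac{w^2}{\beta_1}\\
&\ge\beta_1L-2w\xi+\frac{w^2}{\beta_1}-w^2\\
&\ge2w\sqrt L-w^2-2w\xi=\varphi+\xi^2 .
\end{aligned}$$

**Step 4 (the cost of guessing the weight).** Let $I=\int_0^1z(\beta)\,\mathrm d\beta$. We show that
$$I\ge\frac{\min\{1,K^2\}\,e^{F_0}}{864(1+F_0)^2}. \tag{10}$$
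Concavity gives $F(\beta)\ge\beta F_0/\beta_0$ on $[0,\beta_0]$. Together with (6) and $(1-e^{-x})/x\ge1/(1+x)$, this yields
$$I\ge\frac{\beta_0e^{F_0}}{2(1+F_0)}. \tag{11}$$
If $\beta_0\ge1/4$, then (10) follows. If $\beta_0<1/4$, then (8) and (9) give $F_0\ge k^2/(3(H\beta_0+k))$, and there are two cases.

- If $H\beta_0\ge k$, then $\beta_0\ge K^2/(12F_0)$, and (11) gives (10).
- If $H\beta_0<k$, then $F_0\ge k/6$. Let $\beta\in[\beta_0,\beta_0+1/(4H)]$. Each factor of the first product in (5) is at least $1-1/(3H)$ times its value at $\beta_0$, and the sum in (5) is nondecreasing. Thus $z(\beta)\ge\frac23z(\beta_0)\ge e^{F_0}/3$, so $I\ge e^{F_0}/(12H)$. Since $1/H=K^2/(2k^2)\ge K^2/(72F_0^2)$, we again obtain (10).

**Step 5 (conclusion).** We have
$$\frac{e^{F_0}}{(1+F_0)^2}\ge\frac{e^\varphi}{2(1+L)^2}.$$
For $F_0\le L$ this follows from Step 3. For $F_0=L+x$ with $x>0$, it follows from $1+F_0\le(1+L)(1+x)$ and $e^x/(1+x)^2\ge e/4$. Combining with (10),
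$$\underline Z\ge\frac I2\ge\frac{e^\varphi}{3456(1+L)^3},$$
which proves (3).

Finally, split $\mathbb E^\pi[\|g\|^2/\underline Z]$ according to whether $\Lambda>e^L$, an event of probability at most $e^{-L}$. This gives $M(\nu)\le\Gamma(L)(M(\mu)+B^2e^{-2L})$. Take $L=L^\star$ and the infimum over $\mu$. ∎

*Proof of Corollary 5.* If $L^\star\le L$, Theorem 4 gives $M_k\le2\Gamma(L)M^\star$. In the stated regime, $\log\Gamma(L)/L\to(1-\kappa)_+^2$.

For the lower bound, let token $t$ be an independent Bernoulli variable with logit $\theta_t$, and take $\theta=0$. Fix $\delta\in(0,1)$ and put $x=(1-\delta)\sqrt{HL/2}$. Reward the event $A=\{\sum_ta_t\ge H/2+x\}$, and let $p=\mathbb P^\pi(A)$.

The score is $(a_t-\frac12)_{t\le H}$, so $\|g\|=B\mathbf 1_A$ with $B=\sqrt H/2$. By Cauchy–Schwarz, every behavior $\nu$ satisfies
$$M(\nu)\ge B^2p^2/\mathbb P^\nu(A). \tag{12}$$
Conditioning the actor on $A$ attains $B^2p^2$. Hence $M^\star=B^2p^2$ and $L^\star=\log(1/p)$.

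Since $\sqrt H\ll x\ll H$, the moderate deviation theorem [Dembo and Zeitouni, 1998, Theorem 3.7.1] gives $\log(1/p)=(1+o(1))\,2x^2/H$. So eventually $L^\star\le L$.

Under any $k$-editor the drafts are independent fair bits, and at most $k$ of them are changed. Hoeffding's inequality gives
$$\mathbb P^\nu(A)\le\exp\big(-2(x-k)_+^2/H\big).$$
By (12), $\liminf\mathcal E(H,k,L)/L\ge(1-\delta-\kappa)_+^2$. Let $\delta\to0$. ∎

### B.4 Blind interventions and coin flipping

*Proof of Proposition 6.* Choose a uniformly random set $C$ of $k$ labels in advance. Use $\mu$ on these labels and $\pi$ on the rest. By AM–GM,
$$Z_\nu=\mathbb E_C\prod_{i\in C}\Lambda_i\ge\Lambda^{k/n}.$$
Hölder's inequality gives $M(\nu)\le M(\pi)^{1-k/n}M(\mu)^{k/n}$. Take the infimum over $\mu$.

For equality, use independent Bernoulli tokens with mean $p^{1/H}$, parametrized by their logits. Reward the event $A$ that all tokens equal $1$. Then $\|g\|=B\mathbf 1_A$ for some $B>0$, so $M(\pi)=B^2p$ and $M^\star=B^2p^2$.

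Given a blind $k$-editor, let $N_t$ count the steps up to $t$ that were not taken over. The process $\mathbf 1\{a_1=\dots=a_t=1\}\,p^{-N_t/H}$ is a supermartingale, because each takeover decision precedes the draft. Since $N_H\ge H-k$, we get $\mathbb P^\nu(A)\le p^{1-k/H}$. Now (12) gives $M(\nu)\ge B^2p^{1+k/H}$, which matches the upper bound. ∎

*Proof of Theorem 8.* Put $\rho=\varepsilon/3$, $\lambda=\log(1/\rho)$ and $\delta=\sqrt{\lambda/n}$. We first describe adversaries without a hard budget.

**Step 1 (a potential on the protocol tree).** Keep only messages of positive honest probability. At a leaf, set $W=1$ if $\chi=1$ and $W=\rho^2$ if $\chi=0$. At an internal node $h$, let $W_+$ and $W_-$ be the largest and smallest values of its children $ha$. Call $h$ *steep* if $W_+>e^{2\delta}W_-$, and *flat* otherwise. Define
$$W(h)=\begin{cases}\sqrt{W_+W_-}&h\text{ steep},\\ \mathbb E_{a\sim\pi(\cdot\mid h)}W(ha)&h\text{ flat}.\end{cases}$$
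At a steep node, $W_-\le e^{-\delta}W(h)$ and $W_+\ge e^\delta W(h)$. Let $W_0$ be the value at the root, and let $N$ count the steep nodes passed so far.

**Step 2 (if $W_0\le\rho$, force $0$).** At each steep node, corrupt the speaker and move to a child of value $W_-$. At flat nodes, use honest messages. Then $e^{\delta N}W$ is a supermartingale, so at the leaf $\mathbb E[e^{\delta N}W]\le\rho$. Since $W\ge\rho^2$, Markov's inequality gives
$$\mathbb P(\chi=1)\le\rho,\qquad \mathbb P\big(N>2\sqrt{n\lambda}\big)=\mathbb P(\delta N>2\lambda)\le\rho .$$
The number of corruptions is at most $N$.

**Step 3 (if $W_0>\rho$, a law that forces $1$).** Let $\tilde\pi$ move to a fixed child of value $W_+$ at steep nodes and equal $\pi$ at flat nodes. Define $\mu$ by its density with respect to $\tilde\pi$:
$$\psi(a\mid h)=\begin{cases}1&h\text{ steep},\\ W(ha)/W(h)&h\text{ flat}.\end{cases}$$
Under $\mu$, the process $e^{\delta N}/W$ keeps its conditional mean at flat nodes and does not increase at steep nodes. Thus $\mathbb E^\mu[e^{\delta N}/W]\le1/\rho$ at the leaf. Since $W\le1$,
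$$\mathbb P^\mu(\chi=0)\le\rho,\qquad\mathbb P^\mu\big(N>2\sqrt{n\lambda}\big)\le\rho .$$
Steep steps of $\tilde\pi$ increase $W$. So the likelihood ratio of $\mu$ to $\tilde\pi$ satisfies $\Lambda\le W(\tau)/W_0\le1/\rho$. Also $\psi_{\min}\ge e^{-2\delta}$ at every node, which gives $q\le2\delta n=2\sqrt{n\lambda}$.

**Step 4 (realizing this law).** Run blind Algorithm 1 with actor $\tilde\pi$, target $\mu$ and no budget, and corrupt the parties in $C$. To implement $\tilde\pi$, also corrupt the speaker at each steep node. A party corrupted only for this second reason stays outside $C$ and speaks honestly at flat nodes.

By Lemma 1 the transcript has law $\mathbb P^\mu$, and at most $|C|+N$ parties are corrupted. Apply Lemma 2 with $k=8\sqrt{n\lambda}$, for which $q\le k/4$ always holds:
$$\mathbb P\big(|C|>8\sqrt{n\lambda}\big)=\mathbb E^{\tilde\pi}[\Lambda\omega]\le\rho^{-1/2}e^{-64\lambda/20}\le\rho .$$

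**Step 5 (the hard budget).** In either case, with probability at least $1-3\rho=1-\varepsilon$, the adversary obtains its chosen outcome and corrupts at most $10\sqrt{n\lambda}$ parties. Let it stop interfering whenever another corruption would exceed this number. The successful runs are unchanged, and the budget now holds in every run. ∎
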